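\documentclass[conference,a4paper,onecolumn]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\G}{\mathtt{G}}
\newcommand{\Ens}{\mathcal{G}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\dc}{d_{\mathrm{c}}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\sloppy

\title{Thresholds for Linear Minimum Distance of\\ Non-binary Cluster LDPC Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study which degree distributions admit non-binary cluster low-density parity-check (LDPC) codes of linear minimum distance, when the Tanner graph and the $p\times r$ clusters may be chosen freely.
Degrees are bounded and at least two, and the design rate is positive.
Let $\theta=(2^p-1)/(2^r-1)$.
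We prove that $(2,\dc)$-regular codes of linear minimum distance exist if and only if $\dc<2\theta$.
The known sufficient condition, obtained with uniformly random clusters, is $\dc<\theta+1$.
For irregular codes, the fraction $\lambda_2$ of edges at variable nodes of degree two has a threshold given by a finite linear program.
Below it, we construct ensembles of strictly positive normalized typical minimum distance.
Above it, every code has at most logarithmic minimum distance.
If all check nodes have the same degree, or if $r$ divides $p$, we give a necessary and sufficient condition in closed form, which also settles the boundary case.
\end{abstract}

\section{Introduction}
Low-density parity-check (LDPC) codes go back to Gallager \cite{Gallager}, and the benefit of larger alphabets was demonstrated by Davey and MacKay \cite{DM}.
Over large fields, codes with variable nodes of degree $2$ and check nodes of degree $\dc$ are a standard choice for iterative decoding \cite{PFD}.
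At positive design rate, however, the minimum distance of these $(2,\dc)$-regular codes is at most logarithmic in the code length.

Savin and Declercq \cite{SD} removed this limitation by labeling the edges of the Tanner graph with {\it clusters}, which are $p\times r$ binary matrices of rank $r$.
Nozaki, Maehara, Kasai and Sakaniwa \cite{NMKS} computed the average weight distribution when the graph and the clusters are uniformly random.
They showed that the normalized typical minimum distance for the degree distribution pair $(\lambda,\rho)$ is positive if
\begin{equation}
 \lambda'(0)\rho'(1)<\theta,\qquad \theta:=\frac{2^p-1}{2^r-1}. \label{eq:old}
\end{equation}
This extends the condition $\lambda'(0)\rho'(1)<1$ for codes over finite fields \cite{DRU,KPDS}.
For $(2,\dc)$-regular codes it reads $\dc<\theta+1$.
If \eqref{eq:old} is strictly reversed, then the normalized typical minimum distance of the uniform ensemble is zero by \cite[Theorem 5]{NMKS}.
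This leaves open whether other graphs and clusters with the same parameters do better.

For binary symbols, the effect of structure has been studied from both sides.
Protograph ensembles obtain linear distance by avoiding cycles of degree-two variable nodes; see Divsalar et al.\ \cite{DDJA}, and Abu-Surra et al.\ \cite{ADR} for generalized check nodes.
Otmani, Tillich and Andriyanova \cite{OTA} and Andriyanova and Tillich \cite{AT} gave necessary conditions.
In particular, a graph built from the local codewords of weight two must have average degree at most two \cite{AT}.
Tillich and Z\'emor \cite{TZ} treated the boundary case for binary LDPC codes.
Two difficulties arise for clusters with $r\ge2$.
A cycle of local codewords may add up to the zero word, so that it gives no bound on the distance.
Moreover, $\F_2^p$ cannot be partitioned into $r$-dimensional subspaces unless $r$ divides $p$.

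This paper deals with both difficulties.
Assume that all degrees are at least two and that the design rate is positive.
For every $p$, $r$ and $\rho$ we define a number $\Lambda$ by a finite linear program.
If $\lambda_2<\Lambda$, there is an ensemble with positive normalized typical minimum distance.
If $\lambda_2>\Lambda$, every code of symbol length $N$ has minimum distance $O(\log N)$.
If all check nodes have the same degree, or if $r$ divides $p$, we prove that codes of linear minimum distance exist if and only if
\begin{equation}
 \lambda_2<\Theta,\qquad
 \Theta:=2\sum_{j}\rho_j\min\Bigl\{1,\frac{\theta}{j}\Bigr\}. \label{eq:new}
\end{equation}
Theorem \ref{the:main} states this under a weaker assumption on the check degrees.
For $(2,\dc)$-regular codes and every cluster size, \eqref{eq:new} is equivalent to $\dc<2\theta$.
Thus the admissible check degree is nearly doubled for large $\theta$, and no further increase is possible.

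Section \ref{sec:pre} introduces the codes, the ensembles and $\Lambda$.
Section \ref{sec:wd} bounds the average weight distribution of ensembles lifted from what we call acyclic graphs, and Section \ref{sec:con} constructs such graphs.
Section \ref{sec:up} bounds the minimum distance of arbitrary codes.
Section \ref{sec:main} combines these results and gives numerical examples.

\section{Preliminaries \label{sec:pre}}
This section fixes the notation.
We write $V_m:=\F_2^m$ and $V_m^*:=V_m\setminus\{0\}$.
Logarithms are to base $2$.
Graphs may have loops and multiple edges, and these count as cycles.

\subsection{Non-binary Cluster LDPC Code}
Fix $p\ge r\ge1$, and regard a cluster as an injective linear map $V_r\to V_p$.
A Tanner graph $\G$ has $N$ variable nodes, $M$ check nodes and $E$ edges.
An edge $a$ joins a variable node $v(a)$ to a check node $c(a)$ and carries a cluster $h_a$.
The syndrome $Hx\in V_p^M$ of a word $x\in V_r^N$ is given by
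\begin{equation*}
 (Hx)_c=\sum_{a:\,c(a)=c}h_a x_{v(a)},
\end{equation*}
and the code is $C(\G):=\ker H$.
The weight of a word is its number of non-zero symbols, and $d(\G)$ is the least weight of a non-zero codeword.
The minimum bit distance lies between $d(\G)$ and $r\,d(\G)$.

Let $\lambda(x)=\sum_{i\in\mathcal L}\lambda_ix^{i-1}$ and $\rho(x)=\sum_{j\in\mathcal R}\rho_jx^{j-1}$ be degree distributions.
The graph $\G$ has {\it type} $(p,r,\lambda,\rho)$ if it has $\lambda_iE/i$ variable nodes of degree $i$ and $\rho_jE/j$ check nodes of degree $j$.
The design rate $R:=1-pM/(rN)$ depends only on the type.
We always assume that the coefficients are rational and that $\mathcal L$ and $\mathcal R$ are finite sets of integers at least $2$.
Put $D:=\max\mathcal L$.
A type is {\it good} if, for some $\delta>0$, it contains graphs with arbitrarily large $N$ and $d(\G)\ge\delta N$.

\subsection{Lifted Ensemble}
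An {\it $n$-lift} of a graph replaces each node by $n$ copies, and each edge by a perfect matching between the copies of its two ends.
Lifted edges keep their clusters, so lifting preserves the type.
We use the standard fact that every finite graph has lifts of arbitrarily large girth.

For a Tanner graph $\G_0$, the ensemble $\Ens(\G_0,n)$ consists of its $n$-lifts, with independent uniform matchings.
Let $A(\ell)$ be the average number of codewords of weight $\ell$.
As in \cite{NMKS}, the growth rate and the normalized typical minimum distance are
\begin{equation*}
 \gamma(\omega):=\limsup_{n\to\infty}\frac{1}{rN}\log A(\lceil\omega N\rceil),
 \qquad
 \delta^*:=\inf\{\omega>0\mid\gamma(\omega)\ge0\}.
\end{equation*}
Their counterparts for the bit weight, normalized by $rN$, are denoted by $A_{\mathrm b}$, $\gamma_{\mathrm b}$ and $\delta^*_{\mathrm b}$.

\subsection{Symbol Graph}
The {\it symbol graph} $\Gamma(\G)$ has as vertices the pairs $(c,z)$ of a check node $c$ and a vector $z\in V_p^*$.
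We call them {\it points}, and we call its edges {\it links}.
For each variable node $v$ of degree two, with edges $a$ and $a'$, and each $x\in V_r^*$, there is a link $(v,x)$ between
\begin{equation*}
 (c(a),h_ax)\quad\text{and}\quad(c(a'),h_{a'}x).
\end{equation*}
For $r=1$ this is essentially the graph used in \cite{AT}.
We say that $\G$ is {\it acyclic} if $\Gamma(\G)$ is a forest.
The Tanner graph itself may have many cycles.

An orientation of a graph is {\it functional} if every vertex is the tail of at most one edge.
A vertex that is the tail of no edge is a {\it sink}.
We use the following elementary facts.
\begin{itemize}
\item[(F1)] If $\G$ is a lift of $\G_0$, then $\Gamma(\G)$ is a lift of $\Gamma(\G_0)$.
If $\G_0$ is acyclic, $\Gamma(\G)$ therefore consists of disjoint copies of $\Gamma(\G_0)$.
\item[(F2)] Since clusters are injective, two link ends at the same point come from different edges of $\G$.
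Hence a cycle of $t$ links projects to a closed non-backtracking walk in $\G$, and the girth of $\G$ is at most $2t$.
\item[(F3)] A finite graph has a functional orientation if and only if no component has more edges than vertices.
In such an orientation, the cycles are directed and pairwise disjoint, and each tree component has exactly one sink.
In particular, a functionally oriented forest remains a forest when a matching between sinks is added.
\end{itemize}

\subsection{The Threshold $\Lambda$}
A {\it shape} is a non-empty set $T\subseteq V_r^*$.
It is {\it full} if $T=V_r^*$, and {\it proper} otherwise.
Put $\bar T:=V_r^*\setminus T$.
A {\it packing} is a possibly empty list $\tau=(T_1,\dots,T_k)$ of shapes for which there are clusters $h_1,\dots,h_k$ such that the sets $h_iT_i$ are pairwise disjoint.

A {\it plan} assigns a number $w(j,\tau)\ge0$ to each $j\in\mathcal R$ and each packing $\tau$ with at most $j$ entries, subject to $\sum_\tau w(j,\tau)=\rho_j/j$.
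Let $\mu(T)$ be the sum over all $(j,\tau)$ of $w(j,\tau)$ times the multiplicity of $T$ in $\tau$.
The plan is {\it balanced} if $\mu(T)=\mu(\bar T)$ for every proper shape $T$.
The {\it value} of a balanced plan is
\begin{equation}
 \frac{2}{2^r-1}\sum_T\mu(T)|T|
 =\sum_{T\text{ proper}}\mu(T)+2\mu(V_r^*). \label{eq:value}
\end{equation}
We define $\Lambda=\Lambda(p,r,\rho)$ as the largest value of a balanced plan.
This is a feasible, bounded and finite linear program with rational data, so the maximum is attained by a rational plan.
The sizes of the shapes in a packing with at most $j$ entries add up to at most $(2^r-1)\min\{j,\theta\}$.
Therefore
\begin{equation}
 \Lambda\le\Theta. \label{eq:LT}
\end{equation}

\section{Weight Distribution for Lifts of Acyclic Graphs \label{sec:wd}}
This section shows that a single finite acyclic graph yields an ensemble of linear minimum distance.
The argument carries the protograph principle of \cite{DDJA,ADR} over to the symbol graph.

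\begin{theorem} \label{the:wd}
Let $\G_0$ be an acyclic Tanner graph whose variable degrees lie between $2$ and $D$.
There are constants $\eta>0$ and $K\ge1$ such that $\Ens(\G_0,n)$ satisfies
\begin{equation}
 A(\ell)\le(K\ell/N)^{\eta\ell} \label{eq:A}
\end{equation}
for all $n$ and $1\le\ell\le N$.
Consequently,
\begin{equation*}
 \gamma(\omega)\le\frac{\eta}{r}\,\omega\log(K\omega),\qquad
 \delta^*\ge\frac1K,\qquad \delta^*_{\mathrm b}\ge\frac1{rK},
\end{equation*}
and $d(\G)>N/(2K)$ with probability tending to $1$ as $n\to\infty$.
\end{theorem}
\begin{IEEEproof}
Let $\G_0$ have $N_0$ variable nodes and $M_0$ check nodes.
Let $L$ be the length of a longest path in $\Gamma(\G_0)$, and put $\eta:=1/(3L+2)$.

Consider a codeword of weight $\ell\ge1$ in a lift $\G$.
Let $F$ consist of the $\ell$ variable nodes with non-zero symbols, their $k$ edges, and the $m$ adjacent check nodes.
Every edge $a$ of $F$ contributes a non-zero vector $h_ax_{v(a)}$ to its check node.
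So all degrees in $F$ are at least two, and a check node of degree two in $F$ receives the same vector twice.
It follows that a chain of nodes of degree two in $F$ with $t$ variable nodes gives a walk along $t$ distinct links of $\Gamma(\G)$.
By (F1), we have $t\le L$, and no component of $F$ is a cycle.

Suppress the nodes of degree two in $F$.
The resulting graph has $s$ nodes and $k'\ge3s/2$ edges, where $k'-s=k-\ell-m=:\chi$.
Hence $s\le2\chi$ and $k'\le3\chi$, which gives $\ell\le s+Lk'\le(3L+2)\chi$.
Thus
\begin{equation}
 k\ge m+(1+\eta)\ell,\qquad m\le D\ell. \label{eq:dense}
\end{equation}

Now suppose $D\ell\le n$, and fix $\ell$ variable nodes and $m\le D\ell$ check nodes.
In a uniform matching of size $n$, the probability that $i$ given edges all end in a given set of at most $m$ nodes is at most $(m/n)^i$.
By independence, the $k$ edges of the fixed variable nodes all end in the fixed check nodes with probability at most $(m/n)^k$.
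With \eqref{eq:dense} and $\binom Nk\le(eN/k)^k$, we get
\begin{align*}
 A(\ell)
 &\le2^{r\ell}\sum_{m=1}^{D\ell}\binom N\ell\binom Mm\Bigl(\frac mn\Bigr)^{m+(1+\eta)\ell}\\
 &\le D\ell\,(2^reDN_0)^\ell(eM_0)^{D\ell}\Bigl(\frac{DN_0\ell}{N}\Bigr)^{\eta\ell}.
\end{align*}
If $D\ell>n$, then $\ell/N>1/(DN_0)$ and $A(\ell)\le2^{r\ell}\binom N\ell\le(2^reDN_0)^\ell$.
In both cases \eqref{eq:A} holds for a sufficiently large constant $K$.

The bounds on $\gamma$ and $\delta^*$ follow.
For $K\ell\le N$ we have $A_{\mathrm b}(\ell)\le\sum_{\ell/r\le i\le\ell}A(i)\le\ell(K\ell/N)^{\eta\ell/r}$, which gives the bound on $\delta^*_{\mathrm b}$.
Finally, each term of $\sum_{1\le\ell\le N/(2K)}A(\ell)$ tends to zero and is at most $2^{-\eta\ell}$.
So the sum tends to zero, and Markov's inequality gives the last claim.
\end{IEEEproof}

\section{Construction of Acyclic Graphs \label{sec:con}}
This section first treats regular graphs, for which the clusters can be written down explicitly.
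It then treats irregular graphs and evaluates $\Lambda$.

The {\it depth} $\nu(y)$ of a non-zero vector $y$ is the index of its first non-zero coordinate.
Let $b\in\{0,\dots,r-1\}$ be the remainder of $p$ modulo $r$.
Then
\begin{equation}
 \theta=\theta_0+2^b+\sigma,\qquad
 \theta_0:=\frac{2^p-2^{r+b}}{2^r-1}\in\mathbb Z,\qquad
 \sigma:=\frac{2^b-1}{2^r-1}\in\Bigl[0,\frac12\Bigr). \label{eq:theta}
\end{equation}
We identify $V_{r+b}$ with the subspace of $V_p$ supported on the last $r+b$ coordinates, and we fix a cluster $f_0$ with image in this subspace.
The next lemma is the classical partial spread construction \cite{Beu}.

\begin{lemma} \label{lem:spread}
There are clusters $f_1,\dots,f_{\theta_0}$ such that the sets $f_iV_r^*$ partition $V_p\setminus V_{r+b}$.
\end{lemma}
\begin{IEEEproof}
There is nothing to prove if $p<2r$.
Otherwise, write $V_p=V_r\times\F_{2^{p-r}}$ and fix an injective linear map $\phi:V_r\to\F_{2^{p-r}}$.
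The images of $V_r^*$ under the clusters $x\mapsto(x,\alpha\phi(x))$, $\alpha\in\F_{2^{p-r}}$, partition the vectors of depth at most $r$.
Repeat the construction in the last $p-r$ coordinates.
\end{IEEEproof}

\subsection{Regular Graphs}
\begin{theorem} \label{the:reg}
For all $p\ge r$ and $2\le\dc<2\theta$, there is an acyclic $(2,\dc)$-regular Tanner graph with two check nodes and $\dc$ variable nodes.
\end{theorem}
\begin{IEEEproof}
Call a pair of clusters $(g,g')$ {\it separated} if $\nu(gx)\ne\nu(g'x)$ for all $x\in V_r^*$.
Of the two vectors $gx$ and $g'x$, call the one of smaller depth the {\it leader} of $(g,g',x)$.
We construct separated pairs such that all leaders, over all pairs and all $x$, are distinct.

The pairs $(f_i,f_0)$, $1\le i\le\theta_0$, have this property, and their leaders lie outside $V_{r+b}$.
If $b\ge1$, we add $2^b$ pairs with images in $V_{r+b}$, as follows.
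For $\xi,\epsilon\in\{0,1\}$ and $m\ge1$, define a linear map $\iota^\xi_\epsilon:V_m\to V_{m+1}$ on unit vectors by
\begin{equation*}
 \iota^\xi_\epsilon\,\e_i:=
 \begin{cases}
  \e_i+\epsilon\,\e_{i+1}, & i\equiv\xi\pmod2,\\
  \e_{\min\{i+2,\,m+1\}}, & i\not\equiv\xi\pmod2.
 \end{cases}
\end{equation*}
These $m$ images have distinct depths, so the map is injective.
Let $\nu(y)=i$.
If $i\not\equiv\xi$, the image of $y$ has depth greater than $i$.
If $i\equiv\xi$, the images of all $\e_l$ with $l>i$ have depth at least $i+2$.
In that case the image of $y$ has depth $i$, and its coordinate $i+1$ equals $\epsilon$.

For $\boldsymbol\epsilon\in\{0,1\}^b$, put $g^\xi_{\boldsymbol\epsilon}:=\iota^\xi_{\epsilon_b}\cdots\iota^\xi_{\epsilon_1}:V_r\to V_{r+b}$.
If $\nu(x)\equiv\xi$, then $g^\xi_{\boldsymbol\epsilon}$ preserves the depth of $x$, while $g^{1-\xi}_{\boldsymbol\epsilon}$ increases it.
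Here depths are measured in $V_{r+b}$; passing to $V_p$ adds a constant.
So $(g^0_{\boldsymbol\epsilon},g^1_{\boldsymbol\epsilon})$ is separated, with leader $z=g^\xi_{\boldsymbol\epsilon}x$.
The depth of $z$ determines $\xi$, and the next coordinate of $z$ is $\epsilon_b$.
By inverting $\iota^\xi_{\epsilon_b}$ and repeating, we recover $\boldsymbol\epsilon$ and $x$ from $z$.
Hence all leaders are distinct.

Take two check nodes $c$ and $c'$.
For each pair $(g,g')$, join them by two variable nodes.
The first has cluster $g$ at $c$ and $g'$ at $c'$, and the second has $g$ at $c'$ and $g'$ at $c$.
Orient each link toward its end of greater depth.
The orientation is functional because the leaders are distinct, and it has no directed cycle.
By (F3), the graph is acyclic.

If $b\ge1$, the check degree is $2(\theta_0+2^b)$, which is the largest integer below $2\theta$ by \eqref{eq:theta}.
If $b=0$, add one more variable node with cluster $f_0$ at both $c$ and $c'$.
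Its links form a matching between sinks, so the graph stays acyclic, and the check degree becomes $2\theta_0+1=2\theta-1$.
Smaller degrees are obtained by deleting variable nodes.
\end{IEEEproof}

\subsection{Irregular Graphs}
A {\it partial graph} is a set of check nodes with $E$ sockets in total, of which $\rho_jE/j$ nodes have $j$ sockets, together with variable nodes of degree two attached to some of the sockets by labeled edges.
The remaining sockets are {\it free}.
Its symbol graph is defined as before.

\begin{lemma} \label{lem:fill}
If there is an acyclic partial graph with $E$ sockets and at least $\lambda_2E/2$ variable nodes, then there is an acyclic graph of type $(p,r,\lambda,\rho)$.
\end{lemma}
\begin{IEEEproof}
Take disjoint copies so that all numbers $\lambda_iE/i$ become integers.
Delete variable nodes until exactly $\lambda_2E/2$ remain.
Attach the required variable nodes of degree at least three to the free sockets, with arbitrary clusters.
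They create no links.
\end{IEEEproof}

\begin{theorem} \label{the:irr}
If $\lambda_2<\Lambda$, there is an acyclic graph of type $(p,r,\lambda,\rho)$.
\end{theorem}
\begin{IEEEproof}
By a {\it network} we mean a partial graph with a functional orientation of its symbol graph, whose free sockets are divided into {\it inputs} and {\it outputs}.
Each free socket has a cluster $h$, and hence $2^r-1$ associated points $(c,hx)$, where $c$ is its check node.
We require that the points of the outputs are sinks and that different outputs have disjoint sets of points.
To {\it feed} an input from an output is to join the two sockets by a new variable node, whose links are oriented away from the points of the output.
The result is again a network.

{\it Step 1: a network from a plan.}
Take an optimal rational plan, and choose $E$ so that all $Ew(j,\tau)$ are integers.
For each $(j,\tau)$, take $Ew(j,\tau)$ check nodes with $j$ sockets.
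At each of them, assign the shapes of $\tau$ and the corresponding clusters to distinct sockets.
Since the plan is balanced, the sockets of proper shape $T$ can be paired with those of shape $\bar T$.
Join each pair by a variable node $v$, and orient the link $(v,x)$ away from the socket whose shape contains $x$.
Declare the sockets of full shape to be outputs, and the other free sockets to be inputs with arbitrary clusters.
By the disjointness in the definition of a packing, this is a network.
If it has $N$ variable nodes and $J$ outputs, then $2(N+J)=\Lambda E$ by \eqref{eq:value}.

{\it Step 2: removing the cycles.}
Take an $n$-lift of girth at least $2g$, and lift the orientation and the free sockets with it.
By (F2) and (F3), its symbol graph has at most $2^rnN/g$ cycles.
For each cycle, delete the variable node of one of its links, and declare the two freed sockets to be inputs.
For large $g$, this gives an acyclic network whose parameters, again denoted by $N$, $J$ and $E$, satisfy
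\begin{equation}
 N+J>\lambda_2E/2. \label{eq:slack}
\end{equation}
Let $I$ be its number of inputs.

{\it Step 3: the case $J\le I$.}
Take $t$ copies of the network.
For $i<t$, let all outputs of copy $i$ feed inputs of copy $i+1$.
No directed cycle arises, so the result is acyclic.
It has $tE$ sockets and $tN+(t-1)J$ variable nodes.
By \eqref{eq:slack}, Lemma \ref{lem:fill} applies for large $t$.

{\it Step 4: the case $J>I$.}
We may assume $J\ge2^rI$.
Indeed, if $I>0$, form layers $i=0,\dots,t$, where layer $i$ consists of $J^iI^{t-i}$ copies.
For $i<t$, the number of outputs of layer $i$ equals the number of inputs of layer $i+1$, and we feed the latter from the former.
This gives an acyclic network with $I^{t+1}$ inputs and $J^{t+1}$ outputs, and we take $t$ large.

From each point of each input, follow the orientation to a sink.
The sinks reached belong to at most $(2^r-1)I$ outputs.
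Choose $I$ other outputs and feed all the inputs from them.
A directed cycle would contain a new link.
Between this link and the next new link on the cycle, old links would lead from a point of an input to a point of a chosen output.
This is excluded by the choice of the outputs, so the network is still acyclic.

All free sockets are now outputs.
Take two copies of the network, and join each output to its copy by a variable node.
The new links form a matching between sinks, so the result is acyclic by (F3).
It has no free socket, and Lemma \ref{lem:fill} applies.
\end{IEEEproof}

\subsection{Evaluation of $\Lambda$}
To reach the bound \eqref{eq:LT}, a check node of large degree must use every vector of $V_p^*$.
The next lemma makes this possible when $r$ does not divide $p$.
A {\it copy} of a set $T\subseteq V_{m'}^*$ in $V_m$ is the image of $T$ under an injective linear map $V_{m'}\to V_m$.
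In a partition into copies, each part is recorded together with the set of which it is a copy.

\begin{lemma} \label{lem:tile}
For every $m>r$, there is a random partition of $V_m^*$ into at most $\lceil2(2^m-1)/(2^r-1)\rceil$ copies of shapes, in which every proper shape $T$ has the same expected multiplicity as $\bar T$.
\end{lemma}
\begin{IEEEproof}
Let $\mathcal X$ and $\mathcal Y$ be formal non-negative linear combinations of subsets of $V_m^*$ and $V_{m'}^*$, respectively, where $m'\le m$.
Write $\mathcal X\to\mathcal Y$ if each set in $\mathcal X$ has a random partition into copies such that the expected multiplicities, weighted by the coefficients of $\mathcal X$ and summed, are the coefficients of $\mathcal Y$.
This relation is transitive and is preserved by non-negative linear combinations.
Put
\begin{equation*}
 S_{m,i}:=\{y\in V_m^*\mid\min\{\nu(y),i\}\text{ is odd}\},\qquad
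 \bar S_{m,i}:=V_m^*\setminus S_{m,i}.
\end{equation*}
Note that $S_{m,1}=V_m^*$ and $S_{m,m+1}=S_{m,m}$.

{\it Step 1: elementary partitions.}
Let $1\le k\le m/2$, and group the first $2k$ coordinates into consecutive pairs.
Let $Z$ be the set of non-zero vectors in which these $k$ pairs all vanish.
For $u\in\{01,10,11\}$, let $Y_u$ be the set of vectors in which the first non-zero pair among them is $u$.
Applying one element of $\mathrm{GL}(2,\F_2)$ to all $k$ pairs fixes $Z$ and permutes the three sets $Y_u$ in any prescribed way.
We have
\begin{equation*}
 \bar S_{m,2k}=Y_{01}\cup Z,\quad \bar S_{m,2k+1}=Y_{01},\quad
 S_{m,2k}=Y_{10}\cup Y_{11},\quad S_{m,2k+1}=Y_{10}\cup Y_{11}\cup Z.
\end{equation*}
Therefore
\begin{equation}
 S_{m,2k}\to2\bar S_{m,2k+1},\qquad
 S_{m,2k+1}\to\bar S_{m,2k}+\bar S_{m,2k+1}. \label{eq:split}
\end{equation}
Define $\cS_{m,k}:=S_{m,2k}+2S_{m,2k+1}$ and $\bar\cS_{m,k}:=\bar S_{m,2k}+2\bar S_{m,2k+1}$.
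Then
\begin{equation}
 V_m^*\to\bar\cS_{m,k},\qquad \cS_{m,k}\to2\bar\cS_{m,k}. \label{eq:same}
\end{equation}

{\it Step 2: lowering the dimension.}
Put $\alpha_{m,k}:=4^k$ if $2k<m$, and $\alpha_{m,k}:=4^k/3$ if $2k=m$.
Define
\begin{equation*}
 \cS_m:=\sum_{1\le k\le m/2}\alpha_{m,k}\cS_{m,k},\qquad
 \bar\cS_m:=\sum_{1\le k\le m/2}\alpha_{m,k}\bar\cS_{m,k}.
\end{equation*}
For $m,i\ge2$, the vectors of $\bar S_{m,i}$ have first coordinate zero, and deleting it shows $\bar S_{m,i}\to S_{m-1,i-1}$.
Hence, for $m\ge2$,
\begin{equation}
 \bar\cS_m\to\sum_{1\le k\le m/2}\alpha_{m,k}\bigl(S_{m-1,2k-1}+2S_{m-1,2k}\bigr)
 =4V_{m-1}^*+2\cS_{m-1}. \label{eq:down}
\end{equation}
To check the equality, put $l:=\lfloor m/2\rfloor$ and use $S_{m-1,m}=S_{m-1,m-1}$.
For even $m$, both sides equal
\begin{equation*}
 \sum_{k=1}^{l}4^kS_{m-1,2k-1}+2\sum_{k=1}^{l-1}4^kS_{m-1,2k}.
\end{equation*}
For odd $m$, both sides contain in addition the term $2\cdot4^lS_{m-1,2l}$.

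By \eqref{eq:same}, any non-negative combination of $V_m^*$ and $\cS_m$ is related by $\to$ to a multiple of $\bar\cS_m$.
By \eqref{eq:down}, it is then related to a non-negative combination of $V_{m-1}^*$ and $\cS_{m-1}$.
Induction gives
\begin{equation}
 V_m^*\to\beta V_r^*+\beta'\cS_r \label{eq:first}
\end{equation}
for some $\beta,\beta'\ge0$.

{\it Step 3: balancing.}
Draw a partition as in \eqref{eq:first}.
Keep the full parts.
Split each part of shape $S_{r,i}$, $i\ge2$, into two parts according to \eqref{eq:split}, with probability
\begin{equation*}
 \pi_i:=\frac{2|S_{r,i}|}{2^r-1}-1=1-\frac{2|\bar S_{r,i}|}{2^r-1}.
\end{equation*}
This number lies in $[0,1]$, because $S_{r,i}$ contains the $2^{r-1}$ vectors of depth one.
Since $|\bar S_{r,2k}|+2|\bar S_{r,2k+1}|=2^r-1$, we have $\pi_{2k}+2\pi_{2k+1}=1$.
The splitting therefore turns $\cS_{r,k}$ into
\begin{align*}
 &(1-\pi_{2k})S_{r,2k}+2(1-\pi_{2k+1})S_{r,2k+1}
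  +2\pi_{2k+1}\bar S_{r,2k}+2(\pi_{2k}+\pi_{2k+1})\bar S_{r,2k+1}\\
 &\qquad=2\pi_{2k+1}\bigl(S_{r,2k}+\bar S_{r,2k}\bigr)
  +2(1-\pi_{2k+1})\bigl(S_{r,2k+1}+\bar S_{r,2k+1}\bigr).
\end{align*}
So complementary proper shapes have equal expected multiplicities.

{\it Step 4: the number of parts.}
Step 3 uses only the individual splitting probabilities, so the decisions may be dependent.
We use systematic sampling.
Given the partition from \eqref{eq:first}, assign to its proper parts consecutive half-open intervals whose lengths are their splitting probabilities.
Choose $U$ uniformly in $[0,1)$, and split a part if its interval meets $U+\mathbb Z$.
The final number of parts is then at most the ceiling of its conditional expectation.
A proper part $P$ contributes exactly $2|P|/(2^r-1)$ to this expectation, and a full part contributes less than that.
The sizes $|P|$ add up to $2^m-1$, which gives the bound.
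\end{IEEEproof}

The weights $\alpha_{m,k}$ were suggested by the quotient of the Bruhat--Tits tree by $\mathrm{GL}(2,\F_2[t])$, described in \cite{Serre}.
The proof uses nothing from that theory.

\begin{theorem} \label{the:value}
If no $j\in\mathcal R$ satisfies $0<|j-\theta|<2^b$, then $\Lambda=\Theta$.
In particular, this holds for every $\rho$ if $r$ divides $p$.
\end{theorem}
\begin{IEEEproof}
By \eqref{eq:value} and \eqref{eq:LT}, it suffices to find for each $j\in\mathcal R$ a random packing with at most $j$ entries and total size $(2^r-1)\min\{j,\theta\}$, in which complementary proper shapes have equal expected multiplicities.
We then let $w(j,\cdot)$ be $\rho_j/j$ times its distribution.

The clusters $f_0,\dots,f_{\theta_0}$ give a packing of $\theta_0+1$ full shapes.
This settles all $j\le\theta_0+1$.
If $b=0$, then $\theta=\theta_0+1$, and it settles all $j$.
In the remaining case, $b\ge1$ and $j\ge\theta+2^b$, so that $j\ge\theta_0+2^{b+1}+1$ by \eqref{eq:theta}.
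Cover $V_p\setminus V_{r+b}$ by the $\theta_0$ full shapes of Lemma \ref{lem:spread}.
Partition $V_{r+b}^*$ by Lemma \ref{lem:tile} into at most $\lceil2^{b+1}+2\sigma\rceil=2^{b+1}+1$ parts.
Together they form the required random packing.
\end{IEEEproof}

\section{Upper Bounds on the Minimum Distance \label{sec:up}}
The bounds of this section hold for every Tanner graph and every choice of clusters.
No assumption is made on the girth.

\subsection{Codewords from the Symbol Graph}
A cycle of $\Gamma(\G)$ may use links $(v,x)$, $(v,x')$ and $(v,x+x')$, whose symbols cancel.
The next lemma shows that a subgraph with more links than points nevertheless forces a non-zero codeword.
Its proof uses Friedman's argument that the maximum excess of a sheaf on a graph scales under coverings \cite{Fri}, which we reproduce in the form needed here.

\begin{lemma} \label{lem:word}
Let $\G$ be any Tanner graph, and let $F$ be a subgraph of $\Gamma(\G)$ with more links than points.
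Let $U_v$ be the span of $\{x\mid(v,x)\in F\}$.
Then there is a non-zero codeword whose symbol at each $v$ lies in $U_v$.
In particular, $d(\G)$ is at most the number of links of $F$.
\end{lemma}
\begin{IEEEproof}
Discard the variable nodes with $U_v=\{0\}$, so that all remaining ones have degree two.
For a family $W=(W_v)$ of subspaces $W_v\subseteq U_v$, put
\begin{equation*}
 W_c:=\sum_{a:\,c(a)=c}h_aW_{v(a)},\qquad
 \mathrm{ex}(W):=\sum_v\dim W_v-\sum_c\dim W_c.
\end{equation*}
Since $H$ maps $\bigoplus_vW_v$ into $\bigoplus_cW_c$, it suffices to find $W$ with $\mathrm{ex}(W)>0$.
We have $(W+W')_c=W_c+W'_c$ and $(W\cap W')_c\subseteq W_c\cap W'_c$, and hence
\begin{equation*}
 \mathrm{ex}(W+W')+\mathrm{ex}(W\cap W')\ge\mathrm{ex}(W)+\mathrm{ex}(W').
\end{equation*}
So the sum of two maximizers of $\mathrm{ex}$ is a maximizer, and there is a unique largest maximizer.

Let $\Omega:=\mathrm{GL}(p,\F_2)$.
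For each variable node $v$, with edges $a$ and $a'$, choose $g_v\in\Omega$ with $g_vh_a=h_{a'}$.
Define an $|\Omega|$-lift of $\G$ by joining the variable node $(v,g)$ to the check nodes $(c(a),g)$ and $(c(a'),g_vg)$, with clusters $h_a$ and $h_{a'}$, for each $g\in\Omega$.
On the lift we consider families with $W_{(v,g)}\subseteq U_v$, and the preceding paragraph applies to them as well.

Fix $z\in V_p^*$.
Put $W_{(v,g)}:=\{0,x\}$ if $F$ has a link $(v,x)$ with $h_ax=gz$, and $W_{(v,g)}:=\{0\}$ otherwise.
In the first case we also have $h_{a'}x=g_vgz$.
Thus $W_{(c,g)}\subseteq\{0,gz\}$ at every check node of the lift, and $W_{(c,g)}=\{0\}$ unless $(c,gz)$ is a point of $F$.
Each non-zero vector equals $gz$ for the same number of elements $g\in\Omega$.
As $F$ has more links than points, this family has $\mathrm{ex}(W)>0$.

The group $\Omega$ acts on the lift by right multiplication and preserves the clusters.
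The largest maximizer on the lift is invariant under this action, so its subspace at $(v,g)$ depends only on $v$.
It thus defines a family on $\G$, for which the value of $\mathrm{ex}$ is the maximum on the lift divided by $|\Omega|$.
This value is positive.
\end{IEEEproof}

We identify a point $(c,z)$ with the syndrome that equals $z$ at $c$ and vanishes elsewhere.
We identify a link $(v,x)$ with the word that equals $x$ at $v$ and vanishes elsewhere.
The syndrome of a link is then the sum of its two ends.

\begin{lemma} \label{lem:ground}
Let $F$ be a component of $\Gamma(\G)$ that contains a cycle and has at most $t$ links.
If $d(\G)>t$, then every point of $F$ is the syndrome of a word of weight at most $t$.
\end{lemma}
\begin{IEEEproof}
Let $(c,z)$ be a point of $F$.
Take two copies of $\G$, and join the two copies of $c$ by a new variable node $v_0$ whose clusters both map some $x_0$ to $z$.
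The two copies of $F$ and the link $(v_0,x_0)$ form a subgraph with more links than points.
Lemma \ref{lem:word} gives a non-zero codeword that has weight at most $t$ in each copy and has symbol $0$ or $x_0$ at $v_0$.
The symbol $0$ would contradict $d(\G)>t$.
So the restriction of the codeword to the first copy has syndrome $(c,z)$.
\end{IEEEproof}

Let $X(\G)$ be the sum, over the components of $\Gamma(\G)$ that have more links than points, of the number of links minus the number of points.
The next lemma combines Lemma \ref{lem:word} with a standard argument of Moore bound type.

\begin{lemma} \label{lem:short}
Put $Q:=2^rN$.
If $X(\G)\ge1$, then $d(\G)\le(4\log Q+6)\,Q/X(\G)$.
\end{lemma}
\begin{IEEEproof}
There are fewer than $Q$ links, so $\epsilon:=X(\G)/Q<1$.
Call a non-empty subgraph {\it dense} if its number of points is at most $1-\epsilon$ times its number of links.
The union of the components counted in $X(\G)$ is dense.
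Let $F$ be a minimal dense subgraph.
It is connected, has no point of degree less than two, and is not a cycle.
Consider a chain of $t$ links in $F$ whose $t-1$ inner points have degree two.
Deleting these links and inner points destroys density, so $(1-\epsilon)t>t-1$, that is, $t<1/\epsilon$.

Suppress the points of degree two in $F$.
This gives a graph of minimum degree at least three with at most $Q$ vertices.
Let $B_i$ be its ball of radius $i$ around a fixed vertex, and let $k_i$ be the number of edges inside $B_{i+1}$.
Counting degrees gives $2k_i\ge2|B_i|+|B_{i+1}|$.
Hence $k_i\le|B_{i+1}|$ implies $|B_{i+1}|\ge2|B_i|$.
It follows that $k_i>|B_{i+1}|$ for some $i\le\log Q$.

A breadth-first tree of this $B_{i+1}$ omits at least two edges.
Two such edges, with the tree paths from their ends to the root, form a subgraph that has more edges than vertices and at most $4\log Q+6$ edges.
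Restore the suppressed points and apply Lemma \ref{lem:word}.
\end{IEEEproof}

\subsection{Logarithmic Bound}
\begin{theorem} \label{the:log}
If $\lambda_2>\Lambda$, then every graph $\G$ of type $(p,r,\lambda,\rho)$ satisfies
\begin{equation*}
 d(\G)\le\frac{2^r(4\log N+4r+6)}{\lambda_2-\Lambda}.
\end{equation*}
\end{theorem}
\begin{IEEEproof}
There are $X(\G)$ links whose removal leaves no component with more links than points.
Delete their variable nodes.
At least $(2^r-1)(\lambda_2E/2-X(\G))$ links remain, and by (F3) they have a functional orientation.

For each edge $a$ of a remaining variable node $v$ of degree two, let $T_a$ be the set of $x$ such that the link $(v,x)$ has its tail on the side of $a$.
The two edges of $v$ receive complementary sets.
At each check node, the sets $h_aT_a$ are pairwise disjoint, so the non-empty sets $T_a$ form a packing.
Let $Ew(j,\tau)$ be the number of check nodes that have degree $j$ in $\G$ and receive the packing $\tau$.
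This is a balanced plan of value at least $\lambda_2-2X(\G)/E$.
Hence $X(\G)\ge(\lambda_2-\Lambda)E/2\ge(\lambda_2-\Lambda)N$, and Lemma \ref{lem:short} gives the bound.
\end{IEEEproof}

\subsection{Bound at the Boundary}
A point $(c,z)$ is {\it covered} if $z\in h_aV_r$ for some edge $a$ at $c$, whatever the degree of $v(a)$.
A check node of degree $j$ has at most $(2^r-1)\min\{j,\theta\}$ covered points.
So there are at most $(2^r-1)\Theta E/2$ covered points, while there are exactly $(2^r-1)\lambda_2E/2$ links.

\begin{theorem} \label{the:crit}
Let $\G$ have type $(p,r,\lambda,\rho)$ with $R>0$.
Suppose that $\Gamma(\G)$ has no more covered points than links, as is always the case when $\lambda_2\ge\Theta$.
Then
\begin{equation*}
 d(\G)=O\bigl(N^{1-1/(2pD)}\bigr),
\end{equation*}
where the implied constant depends only on the type.
\end{theorem}
\begin{IEEEproof}
Put $t:=\lceil\sqrt N\rceil$ and $k:=pD\ge2$.
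If $X(\G)\ge t$, Lemma \ref{lem:short} gives $d(\G)=O(\sqrt N\log N)$, which suffices.
So we may assume that $X(\G)<t$, that $d(\G)>t$, and that $N$ is large.
Delete the points that are not covered, all of which are isolated.
Since there are at least as many links as remaining points, at most $X(\G)$ components are trees.

{\it Step 1: roots.}
In each tree component with at most $t$ links, choose one point as a root.
In each component with more than $t$ links, choose as roots a maximal set of points at pairwise distance greater than $2t$.
The balls of radius $t$ around the latter roots are disjoint, and each contains at least $t$ links.
So the number of roots is at most $t+2^rN/t\le q:=(2^r+1)t$.

For each covered point $y$, there is a word $\phi(y)$ of weight at most $2t$ such that $y+H\phi(y)$ is a root or zero.
Indeed, if the component of $y$ has a root, we add up the links of a shortest path from $y$ to a root.
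Otherwise, the component has a cycle and at most $t$ links, and Lemma \ref{lem:ground} applies.

{\it Step 2: many independent words.}
At each check node, choose among the covered points a basis of their span.
Extend $\phi$ linearly from these basis points to the span of all covered points, which contains the image of $H$.
Define a linear map on words by $Px:=x+\phi(Hx)$.

If $u$ is a word with a single non-zero bit, then $Hu$ is a sum of at most $k$ basis points.
Hence $Pu$ has weight at most $1+2kt$, and $HPu$ is a sum of at most $k$ roots.
The map $P$ fixes every codeword, so its rank is at least $\dim C(\G)\ge RN$.
We can therefore choose at least $RN$ linearly independent words of the form $Pu$.
For each of them, fix a set of at most $k$ roots whose sum is its syndrome.

{\it Step 3: a short dependency.}
Add dummy roots until there are exactly $q$, and put $m:=\lceil N^{1/2-1/(2k)}\rceil$.
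A uniformly random set of $m$ roots contains a given set of at most $k$ roots with probability at least $((m-k)/q)^k\ge c_0N^{-1/2}$, where $c_0>0$ depends only on the type.
So some set of $m$ roots contains the root sets of at least $c_0R\sqrt N\ge m+1$ of the chosen words.

The syndromes of $m+1$ such words lie in a space of dimension at most $m$.
Hence a non-trivial sum of these words is a codeword, and it is non-zero by their independence.
Its weight is at most $(m+1)(1+2kt)=O(N^{1-1/(2k)})$.
\end{IEEEproof}

\section{Condition for Linear Minimum Distance \label{sec:main}}
\subsection{Main Theorem}
The constructions and the upper bounds combine as follows.
Recall that $b$ is the remainder of $p$ modulo $r$.

\begin{theorem} \label{the:main}
Let $(p,r,\lambda,\rho)$ be a type with all degrees at least two and positive design rate.
\begin{enumerate}
\item If $\lambda_2<\Lambda$, the type is good.
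If $\lambda_2>\Lambda$, every graph of the type has $d(\G)=O(\log N)$.
\item If $\lambda_2\ge\Theta$, the type is not good.
\item Suppose that either (A) no check degree $j$ satisfies $0<|j-\theta|<2^b$, or (B) all check degrees are less than $2\theta$.
Then the type is good if and only if $\lambda_2<\Theta$.
The assumption holds whenever $r$ divides $p$, and whenever all check nodes have the same degree.
\end{enumerate}
Wherever goodness is asserted, there is a lifted ensemble of that type with $\delta^*>0$ and $\delta^*_{\mathrm b}>0$, whose codes have linear minimum distance with probability tending to $1$.
Its graphs can be required to have girth larger than any given constant.
\end{theorem}
\begin{IEEEproof}
Suppose that the type contains an acyclic graph.
By (F1), it contains one of arbitrarily large girth, and further lifting does not decrease the girth.
Theorem \ref{the:wd} then gives an ensemble with all the stated properties.
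So part 1 follows from Theorems \ref{the:irr} and \ref{the:log}.
Part 2 follows from Theorem \ref{the:crit}.

In part 3, necessity is part 2.
Under (A), sufficiency follows from part 1 and Theorem \ref{the:value}.
Under (B), take the disjoint union of graphs from Theorem \ref{the:reg} in the proportions prescribed by $\rho$, and apply Lemma \ref{lem:fill}.

If $r$ divides $p$, then $\theta$ is an integer and $2^b=1$, so (A) holds.
A single check degree $j$ satisfies either (B) or $j\ge2\theta\ge\theta+2^b$, and the latter gives (A).
\end{IEEEproof}

For $\rho(x)=x^{\dc-1}$ we have $\Theta=2\min\{1,\theta/\dc\}$.
Together with $\lambda_2\le1$ and \eqref{eq:LT}, this yields the following.

\begin{corollary} \label{cor:reg}
Let $p\ge r\ge1$ be arbitrary.
A type with check degree $\dc$, variable degrees at least two and positive design rate is good if and only if
\begin{equation*}
 \lambda_2\,\dc<2\,\frac{2^p-1}{2^r-1}.
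\end{equation*}
In particular, $(2,\dc)$-regular cluster LDPC codes of positive design rate can have linear minimum distance if and only if $\dc<2\theta$.
Every such code has minimum distance $O(N^{1-1/(4p)})$ if $\dc=2\theta$, and $O(\log N)$ if $\dc>2\theta$.
\end{corollary}

\begin{remark}
Condition \eqref{eq:old} implies \eqref{eq:new} for every degree distribution pair.
Indeed, $\min\{1,\theta/j\}\ge\theta/(\theta+j-1)$, so Jensen's inequality and \eqref{eq:old} give
\begin{equation*}
 \Theta\ge\frac{2\theta}{\theta+\rho'(1)}>\frac{2\lambda_2}{1+\lambda_2}\ge\lambda_2.
\end{equation*}
The ensembles here are structured, and differ from the uniform ensemble of \cite{NMKS}.
Their growth rate satisfies $\gamma(\omega)/\omega\to-\infty$ as $\omega\to0$, whereas this limit is finite for the uniform ensemble with $\lambda_2>0$.
\end{remark}

\begin{remark}
Some assumption on the check degrees is needed in part 3 of Theorem \ref{the:main}.
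Take $(p,r)=(3,2)$, $\lambda(x)=x$ and $\rho(x)=(x+x^{13})/2$.
Then $R=1/7$ and $\Theta=7/6>\lambda_2$.
Two planes in $V_3$ contain at most five non-zero vectors.
So there are at most $5E/4+7E/28=3E/2$ covered points, and this is the number of links.
By Theorem \ref{the:crit}, the type is not good.
The only case that Theorem \ref{the:main} leaves undecided is $\lambda_2=\Lambda<\Theta$ when both (A) and (B) fail.
\end{remark}

\subsection{Numerical Examples}
For $(2,\dc)$-regular codes, the largest check degree allowed by \eqref{eq:old} is $\lceil\theta\rceil$.
The largest possible check degree is $\lceil2\theta\rceil-1$ by Corollary \ref{cor:reg}.
Table \ref{tab} lists both, with the design rates $1-2p/(r\dc)$.

\begin{table}[ht]
\centering
\caption{Largest check degree and design rate of $(2,\dc)$-regular codes with linear minimum distance \label{tab}}
\begin{tabular}{cc|cc|cc}
\hline
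 & & \multicolumn{2}{c|}{Condition \eqref{eq:old}} & \multicolumn{2}{c}{Corollary \ref{cor:reg}}\\
$(p,r)$ & $\theta$ & $\dc$ & rate & $\dc$ & rate\\
\hline
$(3,2)$ & $7/3$ & $3$ & $0$ & $4$ & $1/4$\\
$(4,2)$ & $5$ & $5$ & $1/5$ & $9$ & $5/9$\\
$(4,3)$ & $15/7$ & $3$ & $1/9$ & $4$ & $1/3$\\
$(5,3)$ & $31/7$ & $5$ & $1/3$ & $8$ & $7/12$\\
$(6,3)$ & $9$ & $9$ & $5/9$ & $17$ & $13/17$\\
$(8,4)$ & $17$ & $17$ & $13/17$ & $33$ & $29/33$\\
\hline
\end{tabular}
\end{table}

For $(p,r)=(3,2)$, the proof of Theorem \ref{the:reg} uses the two pairs
\begin{equation*}
 g^0_\epsilon=\begin{pmatrix}0&0\\0&1\\1&\epsilon\end{pmatrix},\qquad
 g^1_\epsilon=\begin{pmatrix}1&0\\ \epsilon&0\\0&1\end{pmatrix},\qquad \epsilon\in\{0,1\}.
\end{equation*}
They label a graph with two check nodes and four variable nodes.
Its random lifts have design rate $1/4$ and, with probability tending to $1$, linear minimum distance.
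For this cluster size, \eqref{eq:old} gives no $(2,\dc)$-regular ensemble of positive design rate.

The example in \cite{NMKS} is the $(2,8)$-regular ensemble with $p=2r$, of design rate $1/2$.
With uniform clusters, $\delta^*$ is positive only from $(p,r)=(6,3)$ onward.
Corollary \ref{cor:reg} shows that $(4,2)$ already suffices when the clusters are chosen as in Theorem \ref{the:reg}.
For $(2,1)$, every choice of graph and clusters gives minimum distance $O(\log N)$.

\section{Conclusion}
For cluster LDPC codes with bounded degrees at least two and positive design rate, the best attainable minimum distance is linear for $\lambda_2<\Lambda$ and at most logarithmic for $\lambda_2>\Lambda$.
For a single check degree, and for arbitrary check degrees when $r$ divides $p$, linear minimum distance is attainable exactly under the closed-form condition \eqref{eq:new}.
For $(2,\dc)$-regular codes, that condition is $\dc<2(2^p-1)/(2^r-1)$ for every cluster size.

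\end{document}
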